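# How many confounder strata can causal rule discovery adjust for? Matching bounds for conditionally independent alterations

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** ALLSTAR reports conjunctions of somatic alterations with a positive causal effect on a phenotype, under control of the family-wise error rate (FWER). Its data requirements grow exponentially with the number of confounders, and its authors adjust for at most one at a time. We ask how much of this cost every method must pay.

**Results:** Consider $n$ patients, rules of maximum length $\ell$, and alterations that are independent within each confounder stratum, with frequencies in $[\eta,1-\eta]$ for a known $\eta\le1/4$. Let $\varepsilon\le1/300$, and suppose that $n\eta^\ell\varepsilon^2$ exceeds a stated polylogarithmic quantity. We prove that the largest number of strata for which an effect of size $\varepsilon$ can be discovered with FWER control is, in the worst case and up to absolute constants,

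$$\frac{\varepsilon\eta nL}{\min\{\ell,\ \ell^2/(\eta L^2)+\log^2(2\ell)\}},\qquad L=\log(n\eta^\ell).$$

Above this threshold every procedure fails. Below it, an explicit estimator succeeds, even if most strata contain no patient satisfying the rule. Earlier matching bounds concern a single treatment with fixed overlap.

**Availability and implementation:** This work is theoretical. All proofs are in the Supplemental Materials below.

## 1 Introduction

Age, germline variants and clinical history can influence both the alterations in a tumor and its phenotype. Adjusting for them divides a cohort into strata, and $m$ binary confounders create $d=2^m$ strata. Rules on several genes make the data sparser still: if each of $\ell$ independent alterations has frequency $\eta$, only a fraction $\eta^\ell$ of patients carries them all.

Budhathoki *et al.* (2021) score a rule from one contingency table per stratum. Simionato *et al.* (2024) build ALLSTAR on this score, adding an interaction network and a correction for multiple testing. A table says nothing about the outcome under a rule unless some patient in it satisfies the rule. This suggests that a cohort needs about $d\eta^{-\ell}$ patients. However, the *admissible input structure* assumed in both papers also makes the alterations independent within strata. Patients who violate a rule then carry information about its probability, which the tables discard.

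We determine how far this information can take rule discovery, under the frequency and cohort-size conditions of Section 2. There are three contributions. The first is a lower bound for all procedures that control the FWER, valid for every network containing a rule of length $\ell$. The second is an estimator that matches this bound with constants independent of all parameters. The third is the resulting dependence on rule length, which passes through three regimes, from $\ell$ to $\log^2(2\ell)$.

The closest earlier work concerns one binary treatment. For fixed overlap and $d\lesssim n\log n$, Zeng *et al.* (2024) proved a lower bound of order $1/n+d^2/(n\log n)^2$ on the mean squared error. Tan and Syrgkanis (2026) reported an estimator attaining it, also for fixed overlap. These results do not determine the dependence on $\eta$ or $\ell$, and our threshold agrees with them when $\ell=1$ and $\eta$ is constant. Belloni *et al.* (2024) use independence and sparse dependence among treatments to improve propensity estimation, while Kramer *et al.* (2026) give minimax rates for high-dimensional treatments under sparsity. Here, instead, all parameters may vary arbitrarily across a growing number of strata.

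Our proofs use the duality between polynomial approximation and moment matching (Jiao *et al.* 2015, Wu and Yang 2016), Chebyshev estimators (Wu and Yang 2019), and products of inverse propensities (Robins *et al.* 2000). Lemma 6 draws on sparse grids (Smolyak 1963) and on the robust products of Sherstov (2013). Sherstov controls a total degree, whereas we need to control a sum of squared precision levels.

## 2 Materials and methods

### 2.1 Causal rules

Each patient has a stratum $Z\in\{1,\dots,d\}$, binary alterations $X_1,X_2,\dots$, and a binary target $Y$. Write $w_z=P(Z=z)$. A rule $\sigma$ is a nonempty conjunction of propositions $X_i=0$ or $X_i=1$ on distinct alterations. Its effect is

$$e(\sigma)=\sum_z w_z\big[P(Y=1\mid\sigma,z)-P(Y=1\mid\neg\sigma,z)\big].$$

Let $\mathcal P(d,\eta)$ be the class of distributions in which:

1. the alterations are mutually independent given $Z$;
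2. $\eta\le P(X_i=1\mid Z=z)\le1-\eta$ for all $i$ and $z$.

The first condition follows from admissibility: all direct causes of an alteration are confounders, and no alteration causes a confounder. Conversely, every distribution in the class arises from the admissible graph $Z\to X_i$, $(Z,\mathbf X)\to Y$. The second condition is an added overlap assumption. The weights $w_z$ and the law of $Y$ given $(\mathbf X,Z)$ are unknown and unrestricted.

### 2.2 Discovery from data

Fix a family $\mathcal R$ of $N$ rules whose longest member has length $\ell$. For ALLSTAR, these are the rules whose alterations are connected in the network. A procedure sees $n$ independent patients and outputs a subset of $\mathcal R$. It may be randomized and may know $d$ and $\eta$.

We call it *$(\varepsilon,\alpha)$-successful* if, for every distribution in $\mathcal P(d,\eta)$:

1. it outputs a rule with effect at most $0$ with probability at most $\alpha$;
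2. if some rule in $\mathcal R$ has effect at least $\varepsilon$, it outputs such a rule with probability at least $1/2$.

Throughout, $0<\eta,\alpha\le1/4$ and $0<\varepsilon\le1/300$. Logarithms are natural unless indicated. We assume

$$n\eta^\ell\varepsilon^2\ge C_0\Lambda^6,\qquad \Lambda=\log\frac{N}{\alpha\varepsilon},\tag{1}$$

where $C_0$ is a sufficiently large absolute constant.

Up to its logarithmic factor, (1) is necessary even with one stratum. Take a rule of probability $\eta^\ell$, and let $Y$ have mean $1/2\pm\varepsilon$ on it and $1/2$ elsewhere. The two choices give every rule opposite effects, and the two cohorts have Kullback–Leibler divergence $O(n\eta^\ell\varepsilon^2)$.

## 3 The largest adjustable number of strata

Define

$$L=\log(n\eta^\ell),\qquad \psi=\min\Big\{\ell,\ \frac{\ell^2}{\eta L^2}+\log^2(2\ell)\Big\},\qquad d^*=\frac{\varepsilon\eta nL}{\psi}.$$

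**Theorem 1.** *There is an absolute constant $C$ such that, under (1), no procedure is $(\varepsilon,\alpha)$-successful when $d\ge Cd^*$.*

Two scales explain the threshold:

$$\kappa=\frac{\ell}{\eta L}+\frac{\log(2\ell)}{\sqrt\eta},\qquad \lambda_*=\frac{\kappa^2}{\kappa+L}.$$

About $\kappa$ patients from a stratum are needed to reweight the rule at an affordable variance. Extrapolating from strata that happen to receive this many patients handles expected stratum sizes down to about $\lambda_*$. Smaller strata can hide a total effect of order $d\lambda_*/n$, and $d^*$ has order $n\varepsilon/\lambda_*$.

Algorithm 1 shows that the bound is tight. It estimates $\theta=\sum_zw_zP(Y=1\mid\sigma,z)$, and it also applies to $\neg\sigma$. The statistic $U_k$ and the constant $x_0$ come from Lemma 7: $U_k$ estimates the outcome under the rule from $k$ patients. The function $r_k$ from Lemma 8 performs the extrapolation. Finally, $\chi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ is the truncation of Catoni (2012).

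> **Algorithm 1: Estimating $\theta$**
>
> 1. Set $k_j=2^j\lceil x_0\kappa\rceil$ for $0\le j\le J$, where $J$ is least with $k_J\ge\kappa L^5$. Set $K=k_J$.
> 2. For each stratum with $M\ge k_0$ patients:
>    - Let $h$ be the largest $j\le J$ with $k_j\le M$.
>    - Set $V_{-1}=0$. For $0\le j\le h$, let $V_j$ be $U_{k_j}$ evaluated on the first $k_j$ patients.
>    - Record the *stratum term* $MV_h\mathbf 1\{M<K\}-\sum_{j=0}^h r_{k_j}(M)(V_j-V_{j-1})$.
>    - If $M\ge K$, take $\lfloor M/K\rfloor$ disjoint blocks of $K$ patients. For each, record the *block term* $MU_K/\lfloor M/K\rfloor$.
> 3. With $\gamma=40\Lambda/(n\varepsilon)$, return $\sum_\xi\chi(\gamma\xi)/(\gamma n)$, summing over all recorded terms $\xi$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, under (1) and for $d\le cd^*$, the following holds for every distribution in $\mathcal P(d,\eta)$. With probability at least $1-\alpha$, Algorithm 1, applied to each rule and its negation, estimates all $N$ effects within $2\varepsilon/5$. Reporting the rules with estimated effect at least $\varepsilon/2$ is therefore $(\varepsilon,\alpha)$-successful.*

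## 4 Consequences

All statements in this section assume (1).

### 4.1 The price of rule length

| Regime | Order of $d^*$ |
|---|---|
| $\eta L^2\le\ell$ | $\varepsilon\eta nL/\ell$ |
| $\ell\le\eta L^2\le\ell^2/\log^2(2\ell)$ | $\varepsilon\eta^2nL^3/\ell^2$ |
| $\eta L^2\ge\ell^2/\log^2(2\ell)$ | $\varepsilon\eta nL/\log^2(2\ell)$ |

The first row covers rare alterations. As an example of the last, fix $\varepsilon$ and $\alpha$, and take one rule with $\eta=1/4$ and $\ell=\lfloor0.99\log_4n\rfloor$. Possibly only about $n^{0.01}$ patients satisfy the rule. Yet $d^*$ has order $n\log n/(\log\log n)^2$, which eventually exceeds the number of patients.

### 4.2 The value of independence

Suppose an analyst retains only $(Z,\sigma,Y)$ and assumes only that $\eta^\ell\le P(\sigma\mid z)\le1-\eta^\ell$. This is our problem with one alteration and overlap $\eta^\ell$. The value of $L$ is unchanged, so the theorems give a threshold of order $\varepsilon\eta^\ell nL$. Using the individual alterations and their independence therefore gains a factor of order exactly $\eta^{1-\ell}/\psi$.

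### 4.3 The number of confounders

The largest number of binary confounders that can be adjusted for jointly is $\log_2d^*+O(1)$. For a given $\ell$, the family $\mathcal R$ enters only through (1). Within that range, no choice of network or multiplicity correction can add more than a constant number of confounders.

## 5 Conclusions

Under conditional independence, overlap and (1), we determined up to absolute constants how many strata causal rule discovery can adjust for. The exponential cost in the number of confounders, noted by Simionato *et al.* (2024), is unavoidable in the worst case. It need not be multiplied by the exponential cost in rule length. Our constants are not optimized, and we make no claim of a practical gain at current cohort sizes.

## Supplemental Materials

### S1 Preliminaries

The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants independent of $C_0$. The notation $o(\cdot)$ refers to $C_0\to\infty$, uniformly in all parameters. Since $L\ge\log C_0$, we may take $L$ large. We have

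$$1\le\kappa\le2\ell/\eta\le2\eta^{-\ell},\qquad \kappa/(2L)\le\lambda_*\le\kappa,\qquad d^*\asymp n\varepsilon/\lambda_*.\tag{2}$$

Only the last relation needs comment. Put $A=\ell^2/(\eta L^2)+\log^2(2\ell)$. Then

$$\eta L\lambda_*\asymp\min\{\ell+\sqrt\eta L\log(2\ell),\ A\}.$$

If $\sqrt\eta L\log(2\ell)\le\ell$, this has order $\psi$. Otherwise $A\le2\log^2(2\ell)\lesssim\ell$, and both it and $\psi$ have order $A$.

Condition (1) also gives

$$\Lambda e^{-L/2}=o(\varepsilon),\qquad \Lambda L^5e^{-L}=o(\varepsilon^2).\tag{3}$$

For the second relation, set $u=\varepsilon^2e^L$ and use $\Lambda\le(u/C_0)^{1/6}$ and $L\le\log u+2\Lambda$.

For a signed measure $\nu$, write $\|\nu\|$ for its total variation norm and $\nu(1)$ for its total mass. We use two classical facts.

*Duality.* If the constant $1$ has uniform distance $\delta>0$ on $[a,b]$ from a linear space of polynomials, then some signed measure on $[a,b]$ annihilates the space and has norm $1$ and mass $\delta$. This follows from the Hahn–Banach and Riesz theorems.

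*Chebyshev growth.* Let $T_q$ be the Chebyshev polynomial. Its extremal property and the bound $T_q(1+2y)\le e^{2q\sqrt y}$ give, for $\deg Q\le q$ and $a<u<b$,

$$|Q(a)|\le\exp\Big(2q\sqrt{\tfrac{u-a}{b-u}}\Big)\max_{[u,b]}|Q|.\tag{4}$$

### S2 The lower bound

We construct one signed measure on frequencies that small strata cannot detect, and another on stratum sizes that large strata cannot detect. Their product hides the sign of the effect.

**Lemma 1.** *Let $k,q\ge1$ be integers, $a>0$, and $b=a(1+20q/k)^2$. Some signed measure on $[a,b]$ has norm $1$, has mass at least $1/2$, and annihilates $x^k,\dots,x^{k+q}$.*

*Proof.* By duality, it suffices to exclude a polynomial $Q$ of degree at most $q$ with $|1-x^kQ(x)|\le1/2$ on $[a,b]$.

Put $r=q/k$ and $u=a(1+8\min\{r,1\})$. Then $b-u\ge4\max\{1,r\}^2(u-a)$. We would have $|Q(a)|\ge a^{-k}/2$ and $|Q|\le3u^{-k}/2$ on $[u,b]$. So (4) gives $(u/a)^k\le3e^{\min\{q,k\}}$.

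However, $1+8y\ge9^y$ on $[0,1]$, so $(u/a)^k\ge9^{\min\{q,k\}}$. This is a contradiction because $9/e>3$. ∎

For $p\in[0,1]^\ell$, let $\pi(p)=\prod_ip_i$. Let $P_p(x)$ be the probability of a binary matrix $x$ with independent entries, where column $i$ has frequency $p_i$. For a signed measure $\nu$ and $M\ge1$, put

$$\Gamma_M=\sum_{x\in\{0,1\}^{(M-1)\times\ell}}\Big|\int\pi(p)P_p(x)\,d\nu(p)\Big|.$$

**Lemma 2.** *There are a positive integer $k\asymp\kappa$ and a signed measure $\nu$ on $[\eta,3/4]^\ell$, with $\|\nu\|\le1$ and $\nu(1)\ge1/15$, such that*

$$\Gamma_M\le\eta^\ell e^{-2L}\ \text{ for }M\le k,\qquad \Gamma_M\le\eta^\ell e^{C_1L}\ \text{ for all }M,$$

*where $C_1$ is absolute.*

*Proof.* Fix a small absolute $c_1>0$, and put $A=\max\{300,2/c_1\}$.

*Case 1: $\ell\ge A\sqrt\eta L\log(2\ell)$.* Here $\kappa\asymp\ell/(\eta L)$ and $\ell/(\eta L)\ge A$. Take $k=\lfloor c_1\ell/(\eta L)\rfloor$ and $q=\lceil L\rceil$.

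Lemma 1 gives a measure on $[\eta,b]$ that annihilates $p^\ell,\dots,p^{\ell+q}$, where

$$\sqrt b=\sqrt\eta+20q\sqrt\eta/\ell\le1/\sqrt2.$$

Place it on the diagonal $p_1=\dots=p_\ell=p$ to obtain $\nu$. For every $M$, we have $\Gamma_M\le b^\ell\le\eta^\ell e^{40q}$.

The matrix $x$ has $m=\ell(M-1)$ entries $x_i$, and

$$\frac{P_p(x)}{P_b(x)}=\prod_{i=1}^m\Big(1+\frac{(p-b)(x_i-b)}{b(1-b)}\Big).$$

The products of the $x_i-b$ over different index sets are orthogonal under $P_b$. Cauchy–Schwarz and the vanishing moments give

$$\Gamma_M^2\le\sum_{j>q}\binom mj\frac{\big(\int p^\ell(p-b)^jd\nu\big)^2}{(b(1-b))^j}\le b^{2\ell}\sum_{j>q}\frac{B^j}{j!},$$

where

$$B=\frac{m(b-\eta)^2}{b(1-b)}\le8m(\sqrt b-\sqrt\eta)^2\le\frac{3200M\eta q^2}{\ell}.$$

For $M\le k$, this is at most $6400c_1q$. Since $j!\ge(j/e)^j$, we can choose $c_1$ so that the last series is at most $e^{-84q}$. Then $\Gamma_M\le\eta^\ell e^{-2q}$.

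*Case 2: $\ell<A\sqrt\eta L\log(2\ell)$.* Here $\kappa\asymp\log(2\ell)/\sqrt\eta$. Take $k=\lceil\log(2\ell)/(6\sqrt\eta)\rceil$.

By (4), a polynomial of degree at most $k$ that equals $1$ at zero has uniform norm at least $e^{-3k\sqrt\eta}$ on $[\eta,3/4]$. Duality gives a measure $\omega$ on this interval that annihilates $p,\dots,p^k$ and has norm $1$ and mass

$$\delta\ge e^{-3/2}(2\ell)^{-1/2}.$$

The positive measures $|\omega|$ and $|\omega|-\omega$ have masses $1$ and $1-\delta$, and they share moments $1,\dots,k$. Put $r=\lceil\sqrt\ell\rceil$. Fix the last $\ell-r$ coordinates at $\eta$, and on the first $r$ let

$$\nu=\tfrac12\big(|\omega|^{\otimes r}-(|\omega|-\omega)^{\otimes r}\big).$$

Then $\|\nu\|\le1$ and $\nu(1)\ge(1-e^{-r\delta})/2\ge1/15$.

In each monomial of $\pi(p)P_p(x)$, every $p_i$ has an exponent between $1$ and $M$. Thus $\Gamma_M=0$ for $M\le k$. For all $M$, we have $\Gamma_M\le\eta^{\ell-r}$, and

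$$r\log(1/\eta)\le2\sqrt{\ell/\eta}\lesssim\frac{\ell}{\sqrt\eta\log(2\ell)}\lesssim L.\qquad∎$$

With $k$ from Lemma 2, now set $q=k+\lceil(C_1+2)L\rceil$ and $a=10^{-4}k^2/q$. Thus $a\asymp\lambda_*$. Write $\mathrm{Poi}_\lambda(M)=e^{-\lambda}\lambda^M/M!$.

**Lemma 3.** *There is a signed measure $\tau$ on $[a,q]$ with $\|\tau\|\le1$, $\int\lambda\,d|\tau|=a$, $\int\lambda\,d\tau\ge a/2$, and*

$$\sum_{M>k}M\Big|\int\mathrm{Poi}_\lambda(M)\,d\tau\Big|\le ae^{-q}.$$

*Proof.* Let $\tau_0$ be the measure from Lemma 1 for $k,q,a$. Its right endpoint satisfies $b\le0.0441q$. Put $d\tau=(a/\lambda)\,d\tau_0$. The first three properties follow at once.

Expanding $e^{-\lambda}$ bounds the displayed sum by

$$a\sum_{m\ge k}\sum_{j\ge0}\frac{|\int\lambda^{m+j}d\tau_0|}{m!\,j!}\le a\sum_{i>q}\frac{(2b)^i}{i!}\le a\sum_{i>q}4^{-i}\le ae^{-q}.\qquad∎$$

**Proof of Theorem 1.** Relabel the alterations and their values so that $\sigma=(X_1=1)\wedge\dots\wedge(X_\ell=1)$ belongs to $\mathcal R$. Put $d'=\lceil270n\varepsilon/a\rceil$. By (2) and (3), $a\le n\varepsilon$. Hence $d'a\le271n\varepsilon$ and $d'+1\lesssim d^*$. It suffices to exclude a successful procedure on $d'+1$ strata.

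*Two priors.* Independently for $z\le d'$, draw $(\lambda_z,p_z)$ from the subprobability measure $|\tau\otimes\nu|$. Let $s_z\in\{-1,1\}$ be the density of $\tau\otimes\nu$ with respect to $|\tau\otimes\nu|$ at the drawn point. With the remaining probability, set $\lambda_z=0$ and give $p_z,s_z$ fixed admissible values.

In stratum $z$, the first $\ell$ alterations have frequencies $p_z$, and all others have frequency $1/2$. Under hypothesis $H_\pm$, set $Y=(1\pm s_z)/2$ when $\sigma$ holds, and let $Y$ be a fair coin otherwise.

Add a last stratum with $\lambda_{d'+1}=2n$, in which all variables are independent fair coins. Put $I=\sum_z\lambda_z$ and $w_z=\lambda_z/I$. Every resulting distribution lies in $\mathcal P(d'+1,\eta)$.

*The effects.* Under $H_\pm$, each rule $\rho$ has effect

$$e(\rho)=\pm\frac{A_\rho}{2I},\qquad A_\rho=\sum_{z\le d'}\lambda_zs_z\big[P(\sigma\mid\rho,z)-P(\sigma\mid\neg\rho,z)\big].$$

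In particular, $\mathbb EA_\sigma=d'\nu(1)\int\lambda\,d\tau\ge9n\varepsilon$.

The sum $A_\rho$ depends only on the propositions of $\rho$ on the first $\ell$ alterations and on the number of its other propositions. So there are at most $(\ell+1)3^\ell$ distinct sums. Their terms are independent and bounded by $q$ in absolute value.

By Hoeffding's inequality, each of these sums, and also $I$, deviates from its mean by more than $n\varepsilon$ with probability at most $2e^{-E}$, where

$$E=\frac{(n\varepsilon)^2}{2d'q^2}\gtrsim\frac{n\varepsilon}{\kappa L^3}\gtrsim\frac{\ell e^{L/2}}{L^3}.$$

Here we used $q\lesssim\kappa L$, (2), (3) and $\eta^{1-\ell}\ge\ell^2$. Thus, with probability at least $0.99$, none of these deviations occurs. On that event, $2n\le I\le3n$.

Define the deterministic family $\mathcal R_+=\{\rho\in\mathcal R:\mathbb EA_\rho>n\varepsilon\}$. On the same event:

- Under $H_+$, we have $e(\sigma)\ge\varepsilon$. Every rule with effect at least $\varepsilon$ has $A_\rho\ge4n\varepsilon$, so it belongs to $\mathcal R_+$.
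- Under $H_-$, every rule in $\mathcal R_+$ has a negative effect.

*A test.* Draw a $\mathrm{Poisson}(I)$ number of patients. There are at least $n$ with probability at least $1-2/n$. In that case, run a successful procedure on the first $n$, and accept if its output meets $\mathcal R_+$. Otherwise reject. This test accepts with probability at least $0.49$ under $H_+$ and at most $0.26$ under $H_-$.

*Indistinguishability.* In this Poisson experiment, the patient lists of different strata are independent, even after averaging over the prior. Their interleaving, the last stratum and the extra alterations carry no further information about the hypothesis.

Consider a list of length $M$ with matrix $x\in\{0,1\}^{M\times\ell}$. Outcomes in rows violating $\sigma$ are fair coins and can be ignored. If no row satisfies $\sigma$, the list has the same probability under both hypotheses. Otherwise, the satisfying rows share one outcome. For either value of that outcome, the two probabilities differ in absolute value by

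$$\Big|\int\mathrm{Poi}_\lambda(M)\,d\tau\Big|\,\Big|\int P_p(x)\,d\nu\Big|.$$

Summing over the position of a satisfying row bounds the total variation distance for one stratum by

$$\sum_{M\ge1}M\Gamma_M\Big|\int\mathrm{Poi}_\lambda(M)\,d\tau\Big|\le a\eta^\ell\big(e^{-2L}+e^{C_1L-q}\big)\le2a\eta^\ell e^{-2L}.$$

We split the sum at $k$ and used Lemmas 2 and 3. Since $d'a\le n$, the distance for the whole experiment is at most $2n\eta^\ell e^{-2L}=2e^{-L}$. For large $L$, this contradicts the acceptance probabilities of the test. ∎

### S3 The matching estimator

We estimate $\theta$ when $\sigma$ is a conjunction of exactly $\ell$ indicators that are independent within strata and have frequencies in $[\eta,1]$. This covers every quantity we need. Shorter rules can be padded with constant indicators. The negation of a rule is one indicator of frequency at least $\eta$, and can be padded in the same way.

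**Lemma 4.** *Let $R$ have degree at most $q$ and satisfy $|R|\le1$ on $[0,1]$, where $q\ge1$. For positive integers $s,m$ with $sq\le m$, there is a function $\widehat R$ on $\{0,\dots,m\}$ such that*

$$\mathbb E\widehat R(\mathrm{Bin}(m,p))=R((1-p)^s)\ \text{ for all }p,\qquad|\widehat R|\le13^q.$$

*If $R(0)=0$, then $|\widehat R(u)|\le13^qe^{-us/m}$. If $R-1$ vanishes to order at least $k$ at $1$, then $\widehat R(u)=1$ for $u<k$.*

*Proof.* Expand $R$ in the polynomials $T_j(2y-1)$. In absolute value, the constant coefficient is at most $1$ and the others are at most $2$. The absolute monomial coefficients of $T_j(2y-1)$ sum to $T_j(3)\le6^j$. Hence those of $R$ sum to at most $13^q$.

Replace each monomial $y^i$ by $\binom{m-is}{u}/\binom mu$. This is the probability that $u$ uniformly placed successes avoid $is$ fixed trials. Its mean is $(1-p)^{is}$, and it lies in $[0,e^{-uis/m}]$. This proves all but the last claim.

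For the last claim, $\sum_u(\widehat R(u)-1)\binom mup^u(1-p)^{m-u}=O(p^k)$ as $p\to0$. The terms with $u<k$ must therefore vanish, one after another. ∎

**Lemma 5.** *Let $1\le D\le M$ be integers and $t=M\eta$. There is a function $f_D$ on $\{0,\dots,M\}$ with $f_D(0)=0$, $|f_D|\le e^{6(D-1)}$, and*

$$|1-\mathbb Ef_D(\mathrm{Bin}(M,p))|\le2e^{-\sqrt{Dt}}\qquad(\eta\le p\le1).$$

*Proof.* Take $f_1(u)=\mathbf 1\{u\ge1\}$, whose error is at most $e^{-t}\le2e^{-\sqrt t}$.

For $D\ge2$, put $s=\lfloor M/D\rfloor$, $R(y)=T_D(e^{s\eta}y)/T_D(e^{s\eta})$, and $f_D=1-\widehat R$. Lemma 4 gives $f_D(0)=0$ and $|f_D|\le1+13^D\le e^{6(D-1)}$.

For $p\ge\eta$, the error is at most $1/T_D(e^{s\eta})$. Since $e^{s\eta}\ge\cosh\sqrt{2s\eta}$ and $2sD\ge M$, we have $T_D(e^{s\eta})\ge\cosh\sqrt{Dt}$. ∎

Multiplying $\ell$ such functions would require error about $1/\ell$ in every factor, which costs too much variance. The next lemma lets each term use high precision in only a few factors. For $0<\beta\le1$, define

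$$\mathcal J_\beta=\big\{j\in\mathbb Z_{\ge0}^\ell:\ \#\{i:j_i\ge h\}\le\beta\ell2^{-h}\text{ for all }h\ge1\big\}.$$

**Lemma 6.** *Suppose $0<\delta\le\beta/100$ and $|1-u_{i,j}|\le\delta4^{-j}$ for $i\le\ell$ and $j\ge0$. Put $u_{i,-1}=0$. Then*

$$\Big|1-\sum_{j\in\mathcal J_\beta}\prod_{i=1}^\ell(u_{i,j_i}-u_{i,j_i-1})\Big|\le25\delta/\beta.$$

*Proof.* The sum over all $j$ converges absolutely to $1$. Group the omitted vectors by the *largest* violated index $h$, and let $A=\{i:j_i\ge h\}$. Whether $h$ is the largest violated index depends only on $A$ and $(j_i)_{i\in A}$. The other coordinates range freely over $0,\dots,h-1$, so their sum telescopes to $\prod_{i\notin A}u_{i,h-1}$.

Write $m=|A|$, so that $m\ge1$ and $\ell<m2^h/\beta$. We have three bounds:

- The telescoped product is at most $\exp(4^{1-h}\delta\ell)\le e^{m/50}$.
- There are at most $(e\ell/m)^m\le(e2^h/\beta)^m$ choices of $A$.
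- Each $i\in A$ contributes at most $\sum_{j\ge h}|u_{i,j}-u_{i,j-1}|\le\frac{20}3\delta4^{-h}$.

The omitted sum is therefore at most $\sum_{h,m\ge1}(20\delta2^{-h}/\beta)^m\le25\delta/\beta$ in absolute value. ∎

**Lemma 7.** *There are absolute constants $x_0,C_2$ with the following property. For each integer $M=x\kappa$ with $x\ge x_0$, there is a statistic $U_M$ of $M$ patients from one stratum such that*

$$\mathbb EU_M=\mu F_M,\qquad|1-F_M|\le e^{-x^{1/5}},\qquad\mathbb EU_M^2\le\Big(1+\frac{\eta^{-\ell}}M\Big)e^{C_2L/\sqrt x}.$$

*Here $\mu=P(Y=1\mid\sigma,z)$, and $F_M$ depends only on the frequencies in the stratum.*

*Proof.* Put $t=M\eta$. The definition of $\kappa$ gives

$$t\ge x\ell/L,\qquad\sqrt{Mt}\ge x\log(2\ell).\tag{5}$$

Set $v=\max\{t,\sqrt x\}$ and $\delta=2e^{-\sqrt v}$. Take $\beta=1$ if $t\le\sqrt x$, and $\beta=t^{-2}$ otherwise. For large $x_0$,

$$\delta/\beta\le2v^2e^{-\sqrt v}\le e^{-x^{1/5}}/100.$$

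For $0\le j\le\log_2\ell$, let $D_j=\lceil(\sqrt v+2j)^2/t\rceil$. By (5) and $M\ge4$, both $\sqrt v$ and $2j$ are at most $\sqrt{Mt}/2$. Thus $D_j\le M$. Also $D_j\le(j+1)^2D_0$.

Write $g_j=f_{D_j}$ and $g_{-1}=0$. Let $n_i$ count the patients whose $i$th indicator is $1$. These counts are independent. Define

$$H=\sum_{j\in\mathcal J_\beta}\prod_i\big(g_{j_i}(n_i)-g_{j_i-1}(n_i)\big).$$

Only levels $j_i\le\log_2\ell$ occur, and $H=0$ if some $n_i=0$. Apply Lemma 6 with $u_{i,j}=\mathbb Eg_j(n_i)$ at these levels and $u_{i,j}=1$ at higher levels. Its hypothesis follows from Lemma 5. This shows that $F_M:=\mathbb EH$ has the required accuracy.

*The size of $H$.* On $\mathcal J_\beta$, we have $\sum_ij_i\le\beta\ell$ and

$$\sum_ij_i^2\le\beta\ell\sum_{h\ge1}(2h-1)2^{-h}=3\beta\ell.$$

The first bound gives $|\mathcal J_\beta|\le\sum_{j\in\mathbb Z_{\ge0}^\ell}(\beta/2)^{\sum_ij_i-\beta\ell}\le(2e/\beta)^{\beta\ell}$. A factor at level $0$ is bounded by $e^{6(D_0-1)}$, and a factor at level $j\ge1$ by $e^{24j^2D_0}$. Hence

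$$\log\|H\|_\infty\le6\ell(D_0-1)+72\beta\ell D_0+\beta\ell\log(2e/\beta).$$

If $t\le\sqrt x$, then $D_0\le2\sqrt x/t$, and this is $O(\ell\sqrt x/t)$. Otherwise $D_0=1$, and it is $O(\ell/t)$. By (5), both bounds are $O(L/\sqrt x)$.

*The statistic.* Let $S$ count the patients with $\sigma$ true and $Y=1$. Set $U_M=0$ if $S=0$, and otherwise

$$U_M=\frac SM\,H\prod_i\frac M{n_i}.$$

Conditional on a given patient contributing to $S$, we have $n_i=1+B_i$ with independent $B_i\sim\mathrm{Bin}(M-1,p_i)$. The identity

$$\frac{Mp_i}{u+1}P(B_i=u)=P(\mathrm{Bin}(M,p_i)=u+1)$$

then gives $\mathbb EU_M=\mu\,\mathbb EH$.

For the second moment, use

$$\frac1{(u+1)^2}\le\frac1{(u+1)(u+2)}+\frac3{(u+1)(u+2)(u+3)}.$$

Repeated use of the binomial identity yields $\mathbb E[(M/(1+B_i))^2]\le p_i^{-2}(1+3/t)$.

Bound $S$ by the number of patients satisfying $\sigma$, and expand its square over pairs. Conditioning on a second such patient only increases the counts stochastically. With $\pi=\prod_ip_i\ge\eta^\ell$, we obtain

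$$\mathbb EU_M^2\le\|H\|_\infty^2\,\frac{M\pi+M^2\pi^2}{M^2\pi^2}\,e^{3\ell/t}.$$

The claim follows from (5). ∎

The next lemma uses majority amplification, as in the robust polynomials of Buhrman *et al.* (2007).

**Lemma 8.** *For each integer $1\le k\le L/100$, there is a function $r_k$ on $\{0,\dots,n\}$ with $r_k(M)=M$ for $M<k$, and*

$$\sum_M|r_k(M)|\le e^{L/10},\qquad\sup_w|\mathbb Er_k(\mathrm{Bin}(n,w))|\lesssim k^2/L.$$

*Proof.* Put $D=\lfloor L/(100k)\rfloor$, $q=2kD\le L/50$, and $s=\lfloor(n-1)/q\rfloor\ge n/(2q)$. The polynomial

$$\phi(y)=\frac{y(1-T_D(y))}{D^2(1-y)}$$

has degree $D$ and fixes $0$ and $1$. It maps $[0,1]$ into itself because $|T_D'|\le D^2$ there.

Let $R(y)=P(\mathrm{Bin}(2k,\phi(y))\ge k)$. This polynomial has degree at most $q$. Markov's inequality gives $0\le R\le\min\{1,2\phi\}$ on $[0,1]$, and $R-1$ vanishes to order at least $k$ at $1$.

Apply Lemma 4 with $m=n-1$. Set $r_k(0)=0$ and $r_k(M)=M\widehat R(M-1)$. Then $r_k(M)=M$ for $M<k$, and

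$$\sum_M|r_k(M)|\le13^q\sum_{M\ge1}Me^{-(M-1)/(2q)}\le13^q(2q+1)^2\le e^{5q}.$$

For $w>0$, put $y=(1-w)^s$, so that $y/(1-y)\le1/(sw)$. Then

$$0\le\mathbb Er_k(\mathrm{Bin}(n,w))=nwR(y)\le\frac{4n}{sD^2}\le\frac{16k}D\lesssim\frac{k^2}L.\qquad∎$$

For $k>L/100$, define $r_k(M)=M\mathbf 1\{M<k\}$. In this case $|r_k|\le k\lesssim k^2/(k+L)$ pointwise.

**Proof of Theorem 2.** Enlarge $x_0$ so that $C_2/\sqrt{x_0}\le1/10$, and take $c\le1$. In Algorithm 1, $K\le2\kappa L^5$ and $J\lesssim\log L$. By (2),

$$d\lambda_*\lesssim cn\varepsilon,\qquad d\kappa\lesssim n\varepsilon L.$$

*Fluctuations within strata.* Condition on all stratum labels. The stratum terms are then independent of one another, as are the block terms.

Lemma 7 and (2) give $\mathbb EV_j^2\lesssim\eta^{-\ell}e^{L/10}/\kappa$. In a stratum term, the absolute coefficients of the $V_j$ sum to at most $K+2(J+1)e^{L/10}\lesssim\kappa e^{L/8}$. By Minkowski's inequality, the second moments of these terms sum to

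$$O\big(d\kappa\eta^{-\ell}e^{0.35L}\big)=O\big(n^2\varepsilon e^{-L/2}\big).$$

There are at most $n/K$ block terms. Each has a coefficient at most $2K$, and $\mathbb EU_K^2\lesssim1+\eta^{-\ell}/K$. Their second moments sum to

$$O\big(n(K+\eta^{-\ell})\big)=O\big(n^2L^5e^{-L}\big).$$

By (3), both sums are at most $v=(n\varepsilon)^2/(800\Lambda)$.

Since $e^{\pm\chi(u)}\le1\pm u+u^2/2$, the exponential Markov inequality gives, for each of the two families,

$$P\Big(\Big|\sum_\xi\big(\chi(\gamma\xi)/\gamma-\mathbb E\xi\big)\Big|>\frac{\gamma v}2+\frac\Lambda\gamma\Big)\le2e^{-\Lambda}.$$

The threshold equals $n\varepsilon/20$. Let $\Phi$ be the sum of the conditional means of all terms. Outside an event of probability $4e^{-\Lambda}$, the output is within $\varepsilon/10$ of $\Phi/n$.

*Fluctuations of stratum sizes.* Let $M_z$ be the size of stratum $z$. Let $\mu_z$ and $F_{z,j}$ be its values of $\mu$ and $F_{k_j}$. Put $F_{z,-1}=0$ and $\Delta_{z,j}=F_{z,j}-F_{z,j-1}$. Because $M-r_k(M)=0$ for $M<k$, telescoping gives

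$$\Phi=\sum_z\mu_zM_zF_{z,J}-\sum_z\mu_z\sum_{j=0}^Jr_{k_j}(M_z)\Delta_{z,j}.\tag{6}$$

Lemma 7 gives $|1-F_{z,J}|\le e^{-L}$ and $|\Delta_{z,j}|\lesssim8^{-j}$. Also $k_j^2/(k_j+L)\lesssim4^j\lambda_*$. We bound three parts of (6).

1. The first sum consists of $n$ independent bounded contributions. By Hoeffding's inequality, it is within $ne^{-L}+O(\sqrt{n\Lambda})$ of $n\theta$, except with probability $2e^{-\Lambda}$.

2. In the second sum, the indices with $k_j>L/100$ contribute $O(d\lambda_*)$ deterministically.

3. The other indices contribute a sum $\sum_zh_z(M_z)$. By Lemma 8, its mean is $O(d\lambda_*)$ and $\sum_M|h_z(M)|\lesssim e^{L/10}$. So each $h_z$ is a difference of two nondecreasing functions with ranges of length $O(e^{L/10})$. Multinomial counts are negatively associated, and Hoeffding's inequality holds for sums of bounded nondecreasing functions of individual negatively associated variables (Joag-Dev and Proschan 1983, Dubhashi and Ranjan 1998). Applying it twice bounds the deviation by $O(e^{L/10}\sqrt{d\Lambda})$, except with probability $4e^{-\Lambda}$.

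By (3) and $d\lesssim n\varepsilon L$, these bounds give

$$|\Phi-n\theta|\le O(cn\varepsilon)+o(n\varepsilon)\le n\varepsilon/10$$

for small $c$ and large $C_0$. Algorithm 1 thus has error at most $\varepsilon/5$, except with probability $10e^{-\Lambda}$.

A union bound over the $N$ rules and their negations gives failure probability at most $20Ne^{-\Lambda}=20\alpha\varepsilon\le\alpha$. ∎
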